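# BEYOND THE LAST EXAMPLE: THE OPTIMAL EXPONENT FOR REUSING A CONSTANT-STEP AUGMENTATION TRAJECTORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributionally Robust Augmentation (DRA) generates examples by gradient ascent and trains on a sequence of iterates instead of the last one. We determine how much such reuse can reduce the worst-case bias of the robust gradient, uniformly over dimensions. We assume a strongly concave inner problem with condition number $\kappa>2$, a constant convergent step size, and a loss with bounded derivatives of orders $2$ to $q+1$. After $M$ steps, the smallest bias achievable by a deterministic rule is $e^{-g_qM}$, up to factors polynomial in $M$, for an explicit exponent $g_q$. Fixed signed weights attain it. For steps no larger than the classical optimal one, reuse improves the exponent of the last iterate by a factor of at most $\sqrt{2q-1}$, and this factor is attained as $\kappa\to\infty$. In that range, fixed nonnegative weights, including those of DRA, give no worst-case improvement. The same exponent governs offline extrapolation of gradient descent on smooth strongly convex functions.

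## 1 INTRODUCTION

Wasserstein robust training replaces each example by the solution of an inner maximization problem. The method WRM (Sinha et al., 2017) runs gradient ascent on this problem and keeps the final point. For long-tailed recognition, DRA (Anonymous) gives tail classes smaller multipliers, which worsens the condition number of their inner problems. It then averages the training gradient over the last $s$ inner iterates. Theorem 5 of that paper bounds the resulting bias by a term that decreases with both $s$ and the batch size.

The idea is attractive because the intermediate points have already been computed. We ask how much information they contain: **given the whole trajectory, how accurately can the robust gradient be recovered?**

Two answers are familiar. For quadratic problems, Chebyshev weights reduce the number of steps from order $\kappa$ to order $\sqrt\kappa$ (Golub & Varga, 1961). For general smooth convex problems, averaging does not improve the worst case (Luner & Grimmer, 2024). We find the exact law between these regimes. Throughout, the inner problem is strongly concave with $\kappa>2$, the step is constant and convergent, and the dimension is unrestricted. Our contributions are as follows:

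- We prove a lower bound with exponent $g_q$ for every deterministic use of the trajectory, linear or not, when the loss has bounded derivatives of orders $2$ to $q+1$. The exponent is unchanged if the rule may make $o(M)$ further queries at inputs of its choice.
- We construct signed weights that attain this exponent on all such losses. They depend only on $M$, $q$, the step size and the curvature bounds.
- We evaluate the gain for standard step sizes. Under DRA's own smoothness assumption ($q=1$) there is none. With a Lipschitz Hessian ($q=2$) the best speed-up is at most $\sqrt3$, however large $\kappa$ is. Acceleration to order $\sqrt\kappa$ needs order $\kappa$ derivatives.

We also show that the bias term in Theorem 5 of the DRA paper does not hold as stated.

## 2 RELATED WORK

### 2.1 Robust training

**Inexact inner maximization.** Sinha et al. (2017) bound the stationarity of WRM in terms of the accuracy of the final inner iterate. Abdollahpoorrostam et al. (2026) likewise control the outer error through the suboptimality of the adversary. These are upper bounds that take the inner accuracy as given.

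**Reusing intermediate examples.** Free adversarial training (Shafahi et al., 2019) updates the model at every attack step. DRA holds the model fixed during the inner loop and averages afterwards, which is the setting studied here.

### 2.2 Averaging and extrapolation

**Linear iterations.** For linear systems, the best rate of a weighted combination of iterates is given by the Green function of a set containing the spectrum, and Faber polynomials attain it (Eiermann et al., 1985). We use this machinery. Our task is to identify the set that governs a *nonlinear* iteration and to show that it constrains all rules.

**Nonlinear iterations.** The closest work is regularized nonlinear acceleration (Scieur et al., 2016), which builds on Anderson (1965). It recovers the Chebyshev rate for a fixed number of iterates as the starting point approaches the optimum. Barré et al. (2022) obtain nonasymptotic bounds through a Chebyshev problem with constrained coefficients. Bach (2021) studies Richardson extrapolation, and Luner & Grimmer (2024) study averaging and simple extrapolation for smooth convex minimization. To our knowledge, the optimal exponent for a fixed starting distance and a growing trajectory was not known for any finite $q\ge2$.

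**Other ingredients.** The upper bound uses the linearization of Carleman (1932). The lower bound uses the duality of optimal recovery (Micchelli & Rivlin, 1977) and a resisting oracle (Nemirovski & Yudin, 1983). Momentum and varying step sizes (Altschuler & Parrilo, 2025) change the trajectory itself and lie outside our model.

## 3 THE LIMITS OF A SEQUENCE OF EXAMPLES

### 3.1 Problem setup

Fix a parameter $\theta$, an example $x\in\mathbb R^m$ and the multiplier $\lambda$ of its class. The inner objective is
$$h(z)=\ell(\theta,z)-\tfrac\lambda2\|z-x\|^2 .$$
The DRA paper writes its cost without the square, but its convergence proof relies on the strong concavity that the squared cost provides. Let $z^*$ maximize $h$. By Danskin's theorem, the gradient of the robust loss is $\nabla_\theta\ell(\theta,z^*)$. The inner loop is
$$z_0=x,\qquad z_{t+1}=z_t+\alpha\nabla h(z_t),\qquad 0\le t<M. \tag{1}$$

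**Assumption 1 (order $q\ge1$).** *The loss is $C^{q+1}$ in $(\theta,z)$ and satisfies the following bounds everywhere, in operator norm:*
$$\|\nabla^2_{zz}\ell\|\le L_{zz}<\lambda,\qquad \|\nabla^2_{\theta z}\ell\|,\ \|\nabla^2_{\theta\theta}\ell\|\le\Lambda,\qquad \|D^k\ell\|\le\Lambda\quad(3\le k\le q+1).$$
*At the current $\theta$, $\|x-z^*\|\le R$.*

For $q=1$, the derivative bounds are the smoothness assumption of DRA and WRM, for $C^2$ losses. Put $\mu=\lambda-L_{zz}$, $L=\lambda+L_{zz}$ and $\kappa=L/\mu$. Unless stated otherwise, **$\kappa>2$ and $0<\alpha<2/L$**. Define
$$a=1-\alpha L,\qquad b=1-\alpha\mu,\qquad \rho=\max\{b,-a\}.$$
The update (1) has a symmetric Jacobian with spectrum in $[a,b]$, so
$$\|z_t-z^*\|\le R\rho^t. \tag{2}$$

A *rule* is a deterministic procedure that sees $z_t$, $\ell(\theta,z_t)$, $\nabla_z\ell(\theta,z_t)$ and $\nabla_\theta\ell(\theta,z_t)$ for $0\le t\le M$ and outputs a vector. Its *bias* is the distance from that vector to $\nabla_\theta\ell(\theta,z^*)$. A rule with $n$ *extra queries* may also obtain the loss and both gradients at $n$ adaptively chosen inputs, at the same $\theta$.

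Positive constants $c,C,M_0$ depend only on $\lambda,L_{zz},\alpha,q,\Lambda,R$. They never depend on a dimension.

### 3.2 Analyzing nonnegative weights

DRA outputs $\sum_t w_t\nabla_\theta\ell(\theta,z_t)$, with $w$ uniform on the last $s$ iterates.

**Proposition 1.** *Let $\alpha\le2/(L+\mu)$, and fix weights $w_t\ge0$ that sum to one. For every $q$, their worst-case bias under Assumption 1 is exactly $\Lambda R\sum_t w_t\rho^t$.*

The last example is thus the best nonnegative choice, and the worst-case bias of DRA increases with $s$. A batch of identical examples has the same bias as one example. Appendix A.1 gives a counterexample to Theorem 5 of the DRA paper at that theorem's own step size.

### 3.3 Discovering the lower bound for every rule

Set
$$r=\rho^q,\qquad A=\min\{a,-r\},\qquad B=\max\{b,a^2,r\},$$
and consider the set
$$K=\{u\in\mathbb C:|u|\le r\}\cup[A,B].$$
The segment contains the decay rates produced by Taylor terms of degree less than $q$. The disc accounts for the remainder, about which we know only that it is $O(r^t)$. Define
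$$J(u)=\frac12\Big(\frac ur+\frac ru\Big),\qquad X(u)=\frac{2J(u)-J(A)-J(B)}{J(B)-J(A)},\qquad g_q=\operatorname{arccosh}X(1). \tag{3}$$
Since $B<1$, we have $X(1)>1$ and $g_q>0$.

**Theorem 2 (Lower bound).** *Let $M\ge M_0$ and $n\ge0$. For every rule with $n$ extra queries, there is an instance satisfying Assumption 1, with scalar $\theta$ and input dimension $M+2n+4$, on which the bias is at least*
$$c\,12^{-n}M^{-(q+7)/2}e^{-g_qM}.$$
*On this instance every observed $\theta$-gradient is zero.*

The proof builds a problem whose trajectory stays in a hyperplane for $M$ steps, although its maximizer lies outside that hyperplane.

**Remark 1.** If $\alpha>2/L$, every rule without extra queries has worst-case bias at least $c$, for all $M$ (Appendix A.2). When $\kappa>2$, this includes the step $1/\mu$ prescribed in the DRA theorem.

## 4 SIGNED AUGMENTATION AGAINST INNER-LOOP BIAS

### 4.1 Converting smoothness to weights

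Let $T_M$ be the Chebyshev polynomial of degree $M$. For $0\le t\le M$, define
$$c_t=\frac1{2\pi}\int_0^{2\pi}T_M\big(X(re^{i\varphi})\big)\cos(t\varphi)\,d\varphi,\qquad w_t=\frac{c_tr^{-t}}{\sum_{j=0}^Mc_jr^{-j}}. \tag{4}$$

**Theorem 3 (Matching weights).** *For $M\ge M_0$, the weights (4) are well defined. Under Assumption 1, in every dimension,*
$$\Big\|\sum_{t=0}^Mw_t\nabla_\theta\ell(\theta,z_t)-\nabla_\theta\ell(\theta,z^*)\Big\|\le\varepsilon_M:=CM^{q^2+q+1}e^{-g_qM}.$$

Together, the two theorems show that the number of inner steps needed for bias $\varepsilon$ is $(1+o(1))\log(1/\varepsilon)/g_q$ as $\varepsilon\to0$. The last iterate has exponent $\log(1/\rho)$, so the best speed-up is $g_q/\log(1/\rho)$.

**Corollary 4 (Speed-up).** *We always have $g_1=\log(1/\rho)$. If $\alpha\le2/(L+\mu)$, then*
$$g_q\le\sqrt{2q-1}\,\log(1/\rho),$$
*and the ratio of the two sides tends to one as $\kappa\to\infty$ with $q$ fixed. If also $\alpha\ge1/L$, then*
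$$\lim_{q\to\infty}e^{-g_q}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The limit is the Chebyshev rate for quadratics. In this range of steps $\log(1/\rho)=O(1/\kappa)$, so an exponent of order $\kappa^{-1/2}$ requires $q=\Omega(\kappa)$.

### 4.2 Learning with a signed sequence

Let $F$ be the robust training objective. The next result replaces the convergence bound of DRA. With class-dependent multipliers, use the weights of each class and the largest $\varepsilon_M$.

**Corollary 5 (Outer convergence).** *Let $M\ge M_0$. Suppose that $F$ is $L_F$-smooth, that $F(\theta_0)-\inf F\le\Delta$, and that Assumption 1 holds for every example at every outer iterate. Suppose the exact robust gradient of a batch is unbiased, with variance at most $\sigma^2/N_{batch}$. Then SGD with weights (4) and step $\eta\le1/(4L_F)$ satisfies*
$$\frac1T\sum_{j<T}\mathbb E\|\nabla F(\theta_j)\|^2\le\frac{4\Delta}{\eta T}+\frac{4L_F\eta\sigma^2}{N_{batch}}+3\varepsilon_M^2.$$
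*Conversely, there is a one-example problem on which every update formed linearly from the trajectory's $\theta$-gradients stays at $\theta_0$, while*
$$\|\nabla F(\theta_0)\|^2\ge cM^{-q-7}e^{-2g_qM}.$$

The same proofs determine the limit of offline extrapolation in ordinary optimization.

**Corollary 6 (Gradient descent).** *Consider $C^{q+1}$ functions $f$, in any dimension, with $\mu I\preceq\nabla^2f\preceq LI$ and $\|D^kf\|\le\Lambda$ for $3\le k\le q+1$. Run $M\ge M_0$ steps of gradient descent with step $\alpha$, starting within distance $R$ of the minimizer $z^*$. Then*
$$\Big\|\sum_tw_tz_t-z^*\Big\|\le CM^{q^2+q+1}e^{-g_qM}.$$
*Every deterministic estimate of $z^*$ from the values and gradients on the trajectory, and at $n$ extra points, has worst-case error at least $c\,12^{-n}M^{-(q+7)/2}e^{-g_qM}$.*

This is consistent with the local acceleration of Scieur et al. (2016), where the limits are taken in the other order.

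## 5 NUMERICAL ILLUSTRATION

For $\alpha=1/L$ and $\omega=\log(1/\rho)$, formula (3) reduces to
$$\cosh\frac{g_q}2=\frac{\cosh(q\omega/2)}{\cosh((q-1)\omega/2)}. \tag{5}$$

Table 1: Optimal asymptotic speed-up $g_q/\omega$ over the last example, computed from (5).

| | $q=1$ | $q=2$ | $q=3$ | $q=5$ | $q\to\infty$ |
|---|---|---|---|---|---|
| $\kappa=10$ | 1 | 1.73 | 2.23 | 2.98 | 6.22 |
| $\kappa=100$ | 1 | 1.73 | 2.24 | 3.00 | 19.97 |

At fixed smoothness, the gain hardly depends on the conditioning. The large gain available for quadratics appears only when the number of bounded derivatives grows with $\kappa$.

## 6 CONCLUSION

For strongly concave inner problems with $\kappa>2$ and a constant convergent step, we determined the best worst-case exponent obtainable from an augmentation trajectory. For standard steps, improving on the last example with fixed weights requires both negative weights and more smoothness than DRA assumes. The gain is then at most $\sqrt{2q-1}$.

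The polynomial factors are not optimized, so Theorems 2 and 3 give no useful numerical bound for the ten-step loops in DRA's experiments. The weights are analyzed in exact arithmetic. Our results do not dispute DRA's empirical gains, which may arise outside the strongly concave regime.

## 7 REPRODUCIBILITY STATEMENT

No training experiments were run. Table 1 evaluates (5), and Appendix A contains all proofs.

## REFERENCES

A. Abdollahpoorrostam, E. Sharifian, B. Şen, M. Cuturi, and D. Kuhn. Brenier meets adversarial training: Optimal transport geometry for robust learning. arXiv:2609.31363, 2026.

J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 2025.

D. G. Anderson. Iterative procedures for nonlinear integral equations. *Journal of the ACM*, 1965.

Anonymous. Beyond re-balancing: Distributionally robust augmentation against class-conditional distribution shift in long-tailed recognition. Manuscript under double-blind review.

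F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM Journal on Mathematics of Data Science*, 2021.

M. Barré, A. Taylor, and A. d'Aspremont. Convergence of a constrained vector extrapolation scheme. *SIAM Journal on Mathematics of Data Science*, 2022.

T. Carleman. Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires. *Acta Mathematica*, 1932.

M. Eiermann, W. Niethammer, and R. S. Varga. A study of semiiterative methods for nonsymmetric systems of linear equations. *Numerische Mathematik*, 1985.

G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik*, 1961.

A. Luner and B. Grimmer. On averaging and extrapolation for gradient descent. arXiv:2402.12493, 2024.

C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, 1977.

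A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

D. Scieur, A. d'Aspremont, and F. Bach. Regularized nonlinear acceleration. In *NeurIPS*, 2016.

A. Shafahi et al. Adversarial training for free! In *NeurIPS*, 2019.

A. Sinha, H. Namkoong, R. Volpi, and J. Duchi. Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571, 2017.

## A PROOFS AND FURTHER ANALYSIS

Write $g=g_q$. The conditions $\kappa>2$ and $\alpha<2/L$ give $b>0$ and $0<\rho<1$. The first lemma is the classical Bernstein–Walsh inequality for our set.

**Lemma 7.** *Let $p$ be a polynomial of degree at most $M$. Then $|p(1)|\le e^{gM}\max_K|p|$. Moreover, $|p(u)|\le C\max_K|p|$ whenever $\operatorname{dist}(u,K)\le2M^{-2}$.*

*Proof.* The map $J$ sends $\{|u|>r\}$ conformally onto $\mathbb C\setminus[-1,1]$. Hence $X$ sends $\mathbb C\setminus K$ onto $\mathbb C\setminus[-1,1]$, and $\partial K$ into $[-1,1]$. Let $\Phi=X+\sqrt{X^2-1}$, taking the branch with $|\Phi|>1$. It has a simple pole at infinity, $|\Phi|\to1$ at $\partial K$, and $\Phi(1)=e^g$. The maximum principle for $p/\Phi^M$ gives $|p|\le|\Phi|^M\max_K|p|$ outside $K$.

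The function $X$ is Lipschitz on $\{|u|\ge r\}$. Thus, for $u\notin K$,
$$|\Phi|+|\Phi|^{-1}=|X-1|+|X+1|\le2+C\operatorname{dist}(u,K).$$
At distance at most $2M^{-2}$ this gives $|\Phi|\le1+C/M$. ∎

**Lemma 8.** *Put $W=(M+1)e^{gM}$. There are real numbers $v_j,\beta_j,e_t$ and integers $1\le k_j\le q$ such that*
$$1=\sum_{j=1}^{M+2}v_j\beta_j^{k_jt}+e_t\qquad(0\le t\le M), \tag{6}$$
*with $\beta_j\in[a,b]$, $\sum_j|v_j|\le W$ and $|e_t|\le Wr^t$.*

*Proof.* Let $\mathcal C\subset\mathbb R^{M+1}$ be the convex hull of the vectors $\pm(u^t)_{t=0}^M$ for $u\in[A,B]$, and of $\pm r^t$ times the $t$-th coordinate vector for $0\le t\le M$. This set is compact and contains a neighborhood of zero.

Suppose that the all-ones vector is not in $W\mathcal C$. Separation then gives a polynomial $p(u)=\sum_tp_tu^t$ with
$$|p|\le1\text{ on }[A,B],\qquad |p_t|r^t\le1,\qquad p(1)>W.$$
The first two properties imply $\max_K|p|\le M+1$, which contradicts Lemma 7.

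By Carathéodory's theorem, $1=\sum_jv_ju_j^t+e_t$ with at most $M+2$ nodes $u_j\in[A,B]$ and the stated bounds. Absorb the nodes with $|u_j|\le r$ into $e_t$. The bound on $e_t$ persists because the total weight is at most $W$. For $q=1$ no nodes remain. For $q\ge2$, each remaining node $u$ has the form $\beta^k$ with $\beta\in[a,b]$ and $k\le q$:

- If $u<0$, or if $a\le0<u\le b$, take $\beta=u$.
- If $a\le0$ and $b<u\le a^2$, take $\beta=-\sqrt u$ and $k=2$.
- If $a>0$ and $u>0$, then $b^q<u\le b$. Choose $k<q$ with $b^{k+1}<u\le b^k$. Then $\beta=u^{1/k}\in[b^2,b]$, and $b^2\ge1-2\alpha\mu\ge a$.

Pad with zero coefficients if necessary. ∎

We give $(\mathbb C^m)^{\otimes k}$ the projective norm induced by the Euclidean norm. With this norm, a multilinear map and its linearization have equal norms, and the norm of a tensor product of operators is at most the product of their norms. Complexifying a real $k$-linear map increases its norm by a factor of at most $2^k$.

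**Lemma 9.** *Let $S$ be real symmetric with spectrum in $[a,b]$, and let $1\le k\le q$. Then $S^{\otimes k}$ has spectrum in $[A,B]$. If $\operatorname{dist}(u,K)\ge d$ with $0<d\le1$, then*
$$\|(u-S^{\otimes k})^{-1}\|\le Cd^{-k-1}.$$

*Proof.* A negative product of eigenvalues is at least $a$. A positive product has either a positive factor or two negative factors, so it is at most $\max\{b,a^2\}$. This proves the first claim.

Divide $[-1,1]$ into $\lceil4k/d\rceil$ intervals of length at most $d/(2k)$. For each interval that meets the spectrum, let $\Pi_i$ be its spectral projection and let $\beta_i$ be an eigenvalue in it. For $\Pi=\Pi_{i_1}\otimes\dots\otimes\Pi_{i_k}$ and $\beta=\prod_l\beta_{i_l}\in K$, telescoping gives $\|(S^{\otimes k}-\beta)\Pi\|\le d/2$. A Neumann series then gives $\|(u-S^{\otimes k})^{-1}\Pi\|\le2/d$. Sum over the at most $\lceil4k/d\rceil^k$ blocks. ∎

### A.1 Proof of Proposition 1

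The upper bound follows from (2), since $\nabla_\theta\ell$ is $\Lambda$-Lipschitz in $z$. For the lower bound, note that $\rho=b$. Take $m=1$, $x=R$, $\theta=0$ and
$$\ell(\theta,z)=\tfrac\lambda2(z-x)^2-\tfrac H2z^2+\Lambda\theta(z-\bar z), \tag{7}$$
with $H=\mu$ and $\bar z=R\sum_tw_t\rho^t$. Assumption 1 holds for every $q$. We have $z^*=0$ and $z_t=R\rho^t$. The weighted gradient is zero, whereas the true gradient is $-\Lambda\bar z$. ∎

**A counterexample to the DRA bound.** In (7), take $\lambda=5/4$, $H=3/2$, $\Lambda=2$ and $x=1$. Then $L_{zz}=1/4$, and the step prescribed by that paper's Theorem 5 is $\alpha=1$. The iterates are $z_t=(-1/2)^t$. Let $\bar z$ be their average over the chosen window, which is nonzero.

On this one-point dataset, the paper's Assumptions 1–3 hold along the run from $\theta_0=0$. In particular, its Assumption 3 reduces to $4^{-M}\le2^{-M}\le\epsilon$. The outer iteration never moves, so the left side of its inequality (15) equals $4\bar z^2$. The right side tends to zero as $N_{batch}\to\infty$.

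The faulty step bounds the squared norm of a sum of inner errors by the sum of their squared norms, which fails when the errors are aligned.

### A.2 Proof of Theorem 2

**Step 1: leaving room for a perturbation.** Put $\delta=1/M$, and take $M$ large. Apply Lemma 8 with $(\mu+\delta,L-\delta)$ in place of $(\mu,L)$, marking the resulting parameters with primes. Formula (3) is locally Lipschitz in $(\mu,L)$ on $\{0<2\mu<L<2/\alpha\}$. Hence $g'\le g+C/M$ and $W'\le CMe^{gM}$.

Choose $\beta_0\in\{a',b'\}$ with $|\beta_0|=\rho'$. On $\mathbb R^{M+3}$, with coordinates indexed by $0\le j\le M+2$, define
$$H=\operatorname{diag}\Big(\frac{1-\beta_j}\alpha\Big),\qquad \zeta=\frac R{2\sqrt{M+3}},\qquad \xi_t=(\zeta\beta_j^t)_j.$$
The spectrum of $H$ lies in $[\mu+\delta,L-\delta]$. Also $\xi_{t+1}=(I-\alpha H)\xi_t$ and $\|\xi_0\|=R/2$.

**Step 2: a perturbation invisible on the trajectory.** Fix a smooth function $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. For $k\le q$, fix a smooth compactly supported $\phi_k$ with $\phi_k(u)=u^k$ on $[-1,1]$. Put $\tau_t=(1-\rho')\rho'^{\,t}$. For $p\in\mathbb R$ and $\xi\in\mathbb R^{M+3}$, let
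$$\psi(p,\xi)=\sin p\,\Big(1-\sum_{j=1}^{M+2}v_j\phi_{k_j}\big(\xi^{(j)}/\zeta\big)\Big)-\sum_{t=0}^Me_t\tau_t\sin\Big(\frac p{\tau_t}\Big)\,\chi\Big(\frac{\xi^{(0)}/\zeta-\beta_0^t}{\tau_t}\Big).$$
The point $\beta_0^t$ is at distance at least $\tau_t$ from zero and from every other power of $\beta_0$. Together with (6), this gives
$$\psi(0,\cdot)=0,\qquad \partial_p\psi(0,\xi_t)=0\quad(0\le t\le M),\qquad \partial_p\psi(0,0)=1. \tag{8}$$

Each summand depends on at most two coordinates, and $|e_t|\tau_t^{-q}\le CW'$. All derivatives of $\psi$ of orders $1$ to $q+1$ therefore have norm at most $C_1M^{(q+3)/2}W'$, for a constant $C_1\ge1$. Set
$$\epsilon=\frac\delta{C_1M^{(q+3)/2}W'}\ \ge\ cM^{-(q+7)/2}e^{-gM}.$$
Then $\epsilon\le\delta$, and the derivatives of $\epsilon\psi$ of these orders have norm at most $\delta$.

**Step 3: the instance.** Write $z=(\xi,y)\in\mathbb R^{M+3}\times\mathbb R^{2n+1}$, and let $x=(\xi_0,0)$. For orthonormal vectors $\nu_1,\dots,\nu_{n+1}\in\mathbb R^{2n+1}$, to be chosen below, put $p_i=\langle\nu_i,y\rangle$. With $\gamma=L_{zz}/4$, define
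$$f(z)=\tfrac12\xi^\top H\xi+\tfrac\lambda2\|y\|^2-\gamma\sum_{i=1}^np_ip_{i+1}-\epsilon\psi(p_1,\xi),$$
$$\ell_\pm(\theta,z)=\tfrac\lambda2\|z-x\|^2-f(z)\pm\Lambda\theta p_{n+1}.$$

The quadratic part in $y$ has spectrum in $[\lambda-2\gamma,\lambda+2\gamma]$. For $\delta\le\min\{L_{zz}/2,\Lambda\}$, we obtain $\mu I\preceq\nabla^2f\preceq LI$, and both losses satisfy the derivative bounds of Assumption 1.

At $\theta=0$ the inner objective is $-f$. By (8), $\nabla f(0)=(0,-\epsilon\nu_1)$, so $\|z^*\|\le\epsilon/\mu$. Thus $\|x-z^*\|\le R$ for large $M$. Again by (8), the trajectory is $z_t=(\xi_t,0)$ for $t\le M$. The observations on it depend neither on the $\nu_i$ nor on the sign.

**Step 4: answering the extra queries.** When the $i$-th query arrives, choose $\nu_i$ orthogonal to $\nu_1,\dots,\nu_{i-1}$ and to the $y$-parts of the first $i$ queries. Finally, choose $\nu_{n+1}$ orthogonal to all earlier $\nu_i$ and to the $y$-parts of all queries. Dimension $2n+1$ suffices.

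At query $i$ we have $p_j=0$ for every $j\ge i$. Its answer therefore depends only on $\nu_1,\dots,\nu_i$, so the construction is consistent. Every observed $\theta$-gradient is zero, and the rule gives the same output for $\ell_+$ and $\ell_-$.

**Step 5: locating the maximizer.** Let $p^*=(p_i^*)_{i\le n+1}$ be the coordinates of $z^*=(\xi^*,y^*)$. Let $P$ be the adjacency matrix of the path on $n+1$ vertices. Stationarity gives
$$(\lambda I-\gamma P)\,p^*=\epsilon\,\partial_p\psi(p_1^*,\xi^*)\,(1,0,\dots,0)^\top.$$
By (8) and the bound on second derivatives, the scalar on the right is at least $\epsilon-\delta\|z^*\|$. This is at least $\epsilon/2$ once $\delta\le\mu/2$.

The Neumann series of $(\lambda I-\gamma P)^{-1}$ converges and has nonnegative entries. Keeping only its term of degree $n$,
$$p^*_{n+1}\ge\Big(\frac\gamma\lambda\Big)^n\frac\epsilon{2\lambda}\ge12^{-n}\frac\epsilon{2\lambda}.$$
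The last inequality holds because $\kappa>2$ implies $\lambda<3L_{zz}$. The true gradients for $\ell_\pm$ are $\pm\Lambda p^*_{n+1}$, so the rule has bias at least $\Lambda p^*_{n+1}$ on one of them. ∎

**Proof of Remark 1.** Choose a scalar $H$ with $\max\{\mu,2/\alpha\}<H<L$. Take $x=R$ and
$$\ell_\pm=\tfrac\lambda2(z-x)^2-\tfrac H2z^2\pm\epsilon\sin\theta\,\chi(z/R).$$
A sufficiently small constant $\epsilon>0$ ensures Assumption 1. At $\theta=0$ we have $|z_t|\ge R$ for all $t$, so the observations agree. The true gradients are $\pm\epsilon$. ∎

### A.3 Proof of Theorem 3

**Step 1: the weight polynomial.** The function $T_M(X(u))$ is a Laurent polynomial invariant under $u\mapsto r^2/u$, so
$$T_M(X(u))=\sum_{t=-M}^Mc_{|t|}(u/r)^t.$$
Its modulus is at most one on $\partial K$, which contains the circle $|u|=r$. Hence $|c_t|\le1$.

Let $Q(u)=\sum_{t=0}^Mc_t(u/r)^t$. On the disc $|u|\le r$, we have $|Q|\le M+1$ directly. On the rest of $K$, the omitted negative powers contribute at most $M$, so the same bound holds. For large $M$,
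$$Q(1)\ge\cosh(gM)-\frac r{1-r}\ge\tfrac14e^{gM}.$$
Thus the weights are well defined, and $p(u)=\sum_tw_tu^t=Q(u)/Q(1)$ satisfies
$$p(1)=1,\qquad \max_K|p|\le4(M+1)e^{-gM}. \tag{9}$$

**Step 2: linearizing the trajectory.** Continue (1) for all $t\ge0$. Put $y_t=z_t-z^*$, $G=\nabla_\theta\ell(\theta,\cdot)$ and $S=I+\alpha\nabla^2h(z^*)$. By (2), $\|y_t\|^q\le R^qr^t$.

Expand $G$ and the update map at $z^*$ to degree $q-1$, and take tensor powers of the second expansion. This gives
$$G(z_t)-G(z^*)=\sum_{k=1}^{q-1}G_ky_t^{\otimes k}+\omega_{0,t}, \tag{10}$$
$$y_{t+1}^{\otimes k}=S^{\otimes k}y_t^{\otimes k}+\sum_{j=k+1}^{q-1}B_{kj}y_t^{\otimes j}+\omega_{k,t}\qquad(1\le k<q). \tag{11}$$
Each $B_{kj}$ is a sum of boundedly many tensor products of Taylor coefficients of the update map. Therefore $\|G_k\|,\|B_{kj}\|\le C$ in the projective norms, independently of the dimension. Every omitted term has norm $O(\|y_t\|^q)$, so $\|\omega_{k,t}\|\le Cr^t$.

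**Step 3: analytic continuation.** For $|u|>\rho$, define
$$E(u)=\sum_{t\ge0}\frac{G(z_t)-G(z^*)}{u^{t+1}},\qquad E_k(u)=\sum_{t\ge0}\frac{y_t^{\otimes k}}{u^{t+1}},\qquad \Omega_k(u)=\sum_{t\ge0}\frac{\omega_{k,t}}{u^{t+1}}.$$
Each $\Omega_k$ is analytic on $|u|>r$, with norm at most $C/(|u|-r)$. Equations (10) and (11) become
$$E=\sum_{k=1}^{q-1}G_kE_k+\Omega_0,\qquad E_k=(u-S^{\otimes k})^{-1}\Big(y_0^{\otimes k}+\sum_{j=k+1}^{q-1}B_{kj}E_j+\Omega_k\Big).$$
By Lemma 9 and downward induction on $k$, these functions extend analytically to $\mathbb C\setminus K$. When $\operatorname{dist}(u,K)\ge d$ with $d\le1$, the same induction gives
$$\|E(u)\|\le Cd^{-1-\sum_{k=1}^{q-1}(k+1)}=Cd^{-q(q+1)/2}. \tag{12}$$

**Step 4: integrating.** Take $d=M^{-2}$. Let $\Gamma$ be the boundary of the union of the disc $|u|\le r+d$ and the rectangle $[A-d,B+d]+i[-d,d]$. It is a Jordan curve around $K$ of bounded length, and its points are at distance between $d$ and $\sqrt2\,d$ from $K$.

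Since $p(1)=1$, extracting coefficients on a large circle and deforming the contour gives
$$\sum_{t=0}^Mw_tG(z_t)-G(z^*)=\frac1{2\pi i}\oint_\Gamma p(u)E(u)\,du.$$
On $\Gamma$, Lemma 7 and (9) give $|p|\le CMe^{-gM}$, while (12) gives $\|E\|\le CM^{q(q+1)}$. ∎

### A.4 Proof of Corollary 4

Put $\omega=\log(1/\rho)$, so that $J(1)=\cosh(q\omega)$. If $q=1$, then $A=-r$ and $B=r$. Hence $X=J$ and $g_1=\omega$.

Now let $\alpha\le2/(L+\mu)$. Then $B=\rho$, $J(B)=\cosh((q-1)\omega)$ and $-J(B)\le J(A)\le-1$. The quantity
$$X(1)=1+\frac{2(J(1)-J(B))}{J(B)-J(A)}$$
increases with $J(A)$. Evaluating it at the two extremes gives
$$\cosh g\ge\frac{\cosh(q\omega)}{\cosh((q-1)\omega)},\qquad \cosh\frac g2\le\frac{\cosh(q\omega/2)}{\cosh((q-1)\omega/2)}. \tag{13}$$
The second inequality is an equality when $A=-r$, which proves (5).

The function $u\mapsto\log\cosh\sqrt u$ is concave and vanishes at zero, so it is subadditive. Since $q^2=(q-1)^2+(2q-1)$, the last ratio in (13) is at most $\cosh(\sqrt{2q-1}\,\omega/2)$. This proves the upper bound.

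As $\kappa\to\infty$ we have $\omega\to0$. The first inequality in (13) then gives $g^2\ge(2q-1)\omega^2-O_q(\omega^4)$, which proves the asymptotic equality.

Finally, if $\alpha\ge1/L$, then $a\le0$. Letting $r\to0$ gives
$$X(1)\to\frac{2-a-b}{b-a}=\frac{\kappa+1}{\kappa-1},$$
which is the stated limit. ∎

### A.5 Proof of Corollaries 5 and 6

By Theorem 3, the computed batch gradient $\hat g$ is within $\varepsilon_M$ of the exact batch gradient. Conditionally on the current parameter,
$$\mathbb E\langle\nabla F,\hat g\rangle\ge\tfrac12\|\nabla F\|^2-\tfrac12\varepsilon_M^2,\qquad \mathbb E\|\hat g\|^2\le2\|\nabla F\|^2+\frac{2\sigma^2}{N_{batch}}+2\varepsilon_M^2.$$
Smoothness and $L_F\eta\le1/4$ now give
$$\frac\eta4\,\mathbb E\|\nabla F(\theta_j)\|^2\le\mathbb E\big[F(\theta_j)-F(\theta_{j+1})\big]+\frac{3\eta}4\varepsilon_M^2+\frac{L_F\eta^2\sigma^2}{N_{batch}}.$$
Summing over $j$ proves the upper bound of Corollary 5.

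For the converse, use $\ell_+$ from Appendix A.2 with $n=0$ and $\theta_0=0$. Its objective is smooth and bounded below by $-f(0)$. Every observed $\theta$-gradient vanishes, while $F'(0)=\Lambda p_1^*$.

For Corollary 6, apply Appendix A.3 with $h=-f$ and $G(z)=z$ to obtain the upper bound. For the lower bound, take the function $f$ from Appendix A.2, with $\lambda=(L+\mu)/2$ and $L_{zz}=(L-\mu)/2$, together with its reflection in the direction $\nu_{n+1}$.

At every observed point, both $p_{n+1}$ and the derivative of $f$ along $\nu_{n+1}$ vanish. For $n=0$ this follows from (8), and for $n\ge1$ it follows from $p_n=p_{n+1}=0$. The two functions therefore give identical observations, but their minimizers are $2p^*_{n+1}$ apart. ∎
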